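\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A_j}
\newcommand{\cH}{\mathcal H_j}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title[Memory damping of the biharmonic Schr\"odinger equation]
{Memory damping of the biharmonic Schr\"odinger equation: sharp linear exponents,
and large solutions of the cubic problem in dimension at most three}
\author{Claude}
\date{Autonomous unpublished manuscript}

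\begin{abstract}
We study the clamped biharmonic Schr\"odinger equation in a smooth bounded domain
of $\R^d$, damped only by an infinite memory acting on $(-\Delta)^jy$,
$j\in\{0,1,2\}$. The kernel $f$ decreases to zero, $0\le f''\le -c_0f'$, and
$-f'$ is positive with finite second moment. For the focusing or defocusing cubic
equation with $d\le3$, every solution with initial value in $H^2_0$ and history of
finite energy is global and bounded in $H^2$, and its mass is $O(t^{-2/(4-j)})$.
No smallness is required. For the linear equation in any dimension, data in the
domain of the $k$-th power of the generator have energy
$O(t^{-\min\{\gamma,\,4k/(4-j)\}})$, provided that $f$ and the energy of the
translated initial history are $O(t^{-\gamma})$, $\gamma>0$. For the linear
equation, the exponents $2/(4-j)$ and $4k/(4-j)$ cannot be increased.
\end{abstract}

\maketitle

\section{Introduction}
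\subsection{Problem setting}
The equation $i\partial_ty+\Delta y-\Delta^2y=\lambda|y|^2y$ goes back to the work
of Karpman and Shagalov \cite{Karpman,KarSha} on higher-order dispersion in Kerr
media. It conserves the $L^2$ norm. We ask how fast this norm is lost when a
memory term is added and no other damping is present. Let $\Omega\subset\R^d$ be a
bounded domain with smooth boundary $\Gamma$, let $j\in\{0,1,2\}$ and
$\lambda\in\R$, and consider
\begin{equation}\label{sys}
\begin{cases}
\displaystyle i\partial_ty+\Delta y-\Delta^2y
+(-1)^ji\int_0^\infty f(s)\Delta^jy(x,t-s)\,ds=\lambda|y|^2y,
& x\in\Omega,\ t>0,\\
y=0,\quad\nabla y=0,& x\in\Gamma,\ t>0,\\
y(x,-t)=y_0(x,t),& x\in\Omega,\ t\ge0.
\end{cases}
\end{equation}
We write $\R_+=[0,\infty)$, $g=-f'$ and $\mu=f''$, and impose two conditions on
the kernel.

\begin{assumption}\label{A1}
$f\in C^2(\R_+)$ tends to zero at infinity, $g>0$, and $0\le\mu\le c_0g$ for some
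$c_0>0$.
\end{assumption}

\begin{assumption}\label{A2}
$\int_0^\infty s^2g(s)\,ds<\infty$.
\end{assumption}

They imply $\int_0^\infty\mu=g(0)>0$ and $f(t)\le C(1+t)^{-2}$. In terms of the
history variable $\eta^t(s)=\int_{t-s}^ty(\tau)\,d\tau$, the energy is
\[
E_j(t)=\frac12\|y(t)\|^2+\frac12\int_0^\infty g(s)\|\eta^t(s)\|_j^2\,ds .
\]
Here $\|\cdot\|$ is the norm of $L^2(\Omega)$, and $\|u\|_j$ stands for $\|u\|$,
$\|\nabla u\|$, $\|\Delta u\|$ when $j=0,1,2$. Two questions are considered.

\begin{problem}\label{P1}
When $\lambda\ne0$, does the memory stabilize solutions of arbitrary size, and at
what rate?
\end{problem}

\begin{problem}\label{P2}
When $\lambda=0$, what is the best decay exponent for data of a given regularity?
\end{problem}

\subsection{Historical background}
Treating the past as part of the state is an idea of Dafermos \cite{Dafermos}.
For second-order systems, it is well known that a weak memory can produce
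polynomial rather than exponential decay \cite{MNV}. Cavalcanti, Domingos
Cavalcanti, Guesmia and Sep\'ulveda \cite{CCGS} proved decay estimates for the
linear Schr\"odinger equation with infinite memory.

The closest work to ours is that of Capistrano-Filho, de Jesus and Gonzalez
Martinez \cite{CJG}, who treated \eqref{sys} with $\lambda=0$. Besides
Assumption~\ref{A1}, they require either
\begin{equation}\label{expo}
g'\le-\alpha_0g\quad\text{for some }\alpha_0>0,
\end{equation}
or, with $\phi=G^{-1}(\mu)$,
\begin{equation}\label{convex}
\sup_{s\ge0}\frac{g(s)}{\phi(s)}+\int_0^\infty\frac{s^2g(s)}{\phi(s)}\,ds
+\sup_{t\ge0}\int_0^\infty\frac{g(t+s)}{\phi(t+s)}\|\eta^0(s)\|_j^2\,ds<\infty
\end{equation}
together with similar bounds on time derivatives of $y_0$. The function $G$ is
increasing and strictly convex, with $G(0)=G'(0)=0$ and $G'(\infty)=\infty$. Let
$\cA$ be the generator of the linear flow. For data in $D(\cA^{2n})$ if $j=0$, and
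in $D(\cA^{2n+2})$ if $j=1,2$, their main theorem gives
\begin{equation}\label{old}
E_j(t)\le CG_n(C/t),\qquad G_1=G_0^{-1},\quad G_n(s)=G_1(sG_{n-1}(s))\quad(n\ge2),
\end{equation}
where $G_0(s)=s$ under \eqref{expo} and $G_0(s)=sG'(s)$ under \eqref{convex}. In
the first case the rate is $t^{-n}$. The cubic equation is left open in
\cite[Section 1.5]{CJG}.

For another nonlinear dispersive model with infinite memory, the Kawahara
equation, decay was obtained in \cite{CCJ} under a restriction on the size of the
data. More recently, Bomisso \cite{Bomisso} studied linear second-order systems
that satisfy a multiplier estimate without loss of derivatives. For a class of
slowly decaying kernels, he bounded the energy by the tail of the kernel plus an
envelope of the energy inherited from the initial history. In \eqref{sys}
derivatives are lost, as Theorem~\ref{T3} shows. We know of no earlier decay
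result for \eqref{sys} with $\lambda\neq0$.

\subsection{Notations}
Inner products are complex and linear in the first variable. Let $H_0=L^2(\Omega)$,
$H_1=H^1_0(\Omega)$ and $H_2=H^2_0(\Omega)$, with the inner products
$(\cdot,\cdot)_j$ of the norms $\|\cdot\|_j$. Let $V=H^2_0(\Omega)$ with
$\|u\|_V^2=\|\Delta u\|^2+\|\nabla u\|^2$, and let $V'$ be its antidual. The
operators $A=\Delta^2-\Delta:V\to V'$ and $B=(-\Delta)^j:H_j\to V'$ are defined by
$\langle Au,v\rangle=(u,v)_V$ and $\langle Bu,v\rangle=(u,v)_j$. We set
\[
\beta=2-\frac j2\in[1,2].
\]
Let $(e_m)$ be an orthonormal basis of $L^2(\Omega)$ with $Ae_m=\omega_me_m$ and
$0<\omega_1\le\omega_2\le\cdots$. We denote by $P_R$ the orthogonal projection
onto the span of the $e_m$ with $\omega_m\le R$, and $Q_R=I-P_R$. Since
$D(A^{1/2})=V$ and $[H^2_0,L^2]_{1/2}=H^1_0$ \cite[Chapter 1, Theorem 11.6]{LM}, we
have $H_j=D(A^{j/4})$ and
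\begin{equation}\label{norms}
C^{-1}\|u\|_j\le\|A^{j/4}u\|\le C\|u\|_j,\qquad\|A^{-j/4}Bu\|\le C\|u\|_j .
\end{equation}
The last inequality follows from the first by duality.

Put $L_j=L^2(\R_+,g\,ds;H_j)$ and $\cH=L^2(\Omega)\times L_j$. The datum is
$U_0=(u_0,\eta^0)$, where $u_0=y(0)$; the past enters only through
$\eta^0\in L_j$. Let $Y(t)=\int_0^ty$ for $t\ge0$ and $Y(t)=0$ for $t\le0$. Then
\begin{equation}\label{eta}
\eta^t(s)=\xi^t(s)+\mathbf 1_{\{s>t\}}\eta^0(s-t),\qquad\xi^t(s):=Y(t)-Y(t-s).
\end{equation}
The squared $L_j$ norm of the translated initial history is
\[
\Theta(t)=\int_0^\infty g(t+s)\|\eta^0(s)\|_j^2\,ds .
\]
This function is $C^1$, nonincreasing, and tends to zero. With $*$ denoting
convolution on $[0,t]$, let
\[
F(t)=\int_0^\infty g(s)\eta^t(s)\,ds=(f*y)(t)+h(t),\qquad
h(t)=\int_0^\infty g(t+s)\eta^0(s)\,ds .
\]
We have $h\in C^1(\R_+;H_j)$ and $h'(t)=-\int_0^\infty\mu(t+s)\eta^0(s)\,ds$. By the
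Cauchy--Schwarz inequality and Fubini's theorem,
\begin{equation}\label{h}
\|h\|_j^2+\|h'\|_j^2\le Cf\Theta,\qquad
\int_0^\infty\|h'\|_j\,dt\le\int_0^\infty g\|\eta^0\|_j\,ds\le CE_j(0)^{1/2}.
\end{equation}
Suppose that $d\le3$ or $\lambda=0$. A \emph{solution} on $[0,T]$ with datum
$U_0\in V\times L_j$ is a function $y\in C([0,T];V)\cap C^1([0,T];V')$ such that
\begin{equation}\label{eq}
y'+iAy+BF+iN=0,\qquad y(0)=u_0,\qquad\text{where }N:=\lambda|y|^2y .
\end{equation}

For $\lambda=0$ we also use the operator
\begin{gather*}
\cA(u,\eta)=\Big(-iAu-B\int_0^\infty g\eta\,ds,\ u-\eta_s\Big),\\
D(\cA)=\{(u,\eta)\in V\times L_j:\ \cA(u,\eta)\in\cH,\ \eta(0)=0\}.
\end{gather*}
Under Assumption~\ref{A1} it generates a contraction semigroup $S(t)$ on $\cH$
\cite[Appendix A]{CJG}. Its graph norm controls $\|u\|_V$, as one sees by pairing
the first component with $u$. Hence, if $U_0\in D(\cA)$, then
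$S(t)U_0=(y(t),\eta^t)$, where $y$ solves \eqref{eq} and $\eta^t$ is given by
\eqref{eta}.

Finally, a \emph{rate} is a nonincreasing function $\rho:\R_+\to(0,\infty)$ such
that $\rho(t/4)\le L\rho(t)$ for some $L\ge1$ and all $t\ge0$.

\subsection{Main results}
The first theorem answers Problem~\ref{P1} in dimension at most three.

\begin{theorem}\label{T1}
Let Assumptions~\ref{A1} and \ref{A2} hold, let $j\in\{0,1,2\}$ and $\lambda\in\R$,
and suppose that $d\le3$ or $\lambda=0$. For every $U_0\in H^2_0(\Omega)\times L_j$,
problem \eqref{eq} has a unique global solution, and for all $t\ge0$
\begin{gather}
\|y(t)\|_{H^2(\Omega)}\le C,\qquad\|y(t)\|^2\le C(1+t)^{-\frac2{4-j}},\label{T1a}\\
\big|\sqrt{2E_j(t)}-\sqrt{\Theta(t)}\big|\le C(1+t)^{-\frac1{4-j}}.\label{T1b}
\end{gather}
The constant depends only on $\Omega$, $f$, $\lambda$ and an upper bound for
$\|u_0\|_V+\|\eta^0\|_{L_j}$. In particular $E_j(t)\to0$, and
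$E_j(t)=O(t^{-2/(4-j)})$ if \eqref{expo} holds.
\end{theorem}

The next two theorems concern Problem~\ref{P2}. They hold in every dimension.

\begin{theorem}\label{T2}
Let Assumptions~\ref{A1} and \ref{A2} hold, let $\lambda=0$, and let
$U_0\in D(\cA^k)$ for an integer $k\ge1$. Let $\rho$ be a rate such that
\[
(1+t)^{-\frac{4k}{4-j}}+f(t)+\Theta(t)=O(\rho(t))\qquad(t\to\infty).
\]
Suppose also that either $\Theta(t)=O(t^{-\delta})$ for some $\delta>0$, or
$tf(t)=O(\rho(t))$. Then $E_j(t)=O(\rho(t))$. In particular, if
$f(t)+\Theta(t)=O(t^{-\gamma})$ for some $\gamma>0$, then
\begin{equation}\label{T2a}
E_j(t)\le C(1+t)^{-\min\{\gamma,\frac{4k}{4-j}\}},\qquad t\ge0.
\end{equation}
\end{theorem}

For an integer $k\ge1$, let $X_k$ be the Banach space of all $U_0\in D(\cA^k)$ with
$\eta^0\in L^\infty(\R_+;H_j)$, and let $X_{1/2}=V\times L^\infty(\R_+;H_j)$. Data in
these spaces satisfy $\Theta=O(f)$.

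\begin{theorem}\label{T3}
Let Assumptions~\ref{A1} and \ref{A2} hold and let $\lambda=0$.
\begin{itemize}
\item[i.] Let $k\in\{\frac12,1,2,3,\dots\}$, and let $\varphi$ be a positive function
with $\varphi(t)\to\infty$. There is $U_0\in X_k$ such that
$\limsup_{t\to\infty}\varphi(t)\,t^{\frac{4k}{4-j}}\|y(t)\|^2=\infty$.
\item[ii.] Let $g(s)=(1+s)^{-q}$ with $q>3$. There is
$U_0\in\bigcap_{k\ge1}D(\cA^k)$, whose past $y_0=\partial_s\eta^0$ is bounded in $H_j$,
such that $E_j(t)\ge ct^{3-q}$ for some $c>0$ and all large $t$.
\end{itemize}
\end{theorem}

\begin{remark}
Here is how these statements compare with \eqref{old}.
\begin{itemize}
\item[i.] Each of \eqref{expo} and \eqref{convex} implies Assumption~\ref{A2}; for
the second, note that $\phi$ is bounded. Theorem~\ref{T2} contains the main
theorem of \cite{CJG}, and gives \eqref{old} as soon as $k\ge(4-j)n/4$. See
Remark~\ref{contains}.
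\item[ii.] Under \eqref{expo} we have $g(t+s)\le e^{-\alpha_0t}g(s)$, so $f$ and
$\Theta$ decay exponentially. For the data considered in \cite{CJG} the rates are
\[
\begin{array}{c|c|c|c}
j&\text{datum in}&\text{estimate \eqref{old}}&\text{Theorem~\ref{T2} (optimal)}\\ \hline
0&D(\cA^{2n})&t^{-n}&t^{-2n}\\
1&D(\cA^{2n+2})&t^{-n}&t^{-8(n+1)/3}\\
2&D(\cA^{2n+2})&t^{-n}&t^{-4(n+1)}
\end{array}
\]
\item[iii.] Let $g(s)=(1+s)^{-q}$, $q>3$, and let the past be bounded in $H_j$. The
exponent found in \cite{CJG} is $\sum_{l=1}^np^{-l}$ with $p>\frac{q+1}{q-3}$, which
is less than $\min\{n,\frac{q-3}4\}$. Since $\|\eta^0(s)\|_j\le Cs$, estimate
\eqref{T2a} holds with $\gamma=q-3$. By Theorem~\ref{T3}, neither entry of the
minimum can be increased.
\item[iv.] For $\lambda\ne0$, the exponent in \eqref{T1a} is the one that is optimal
for the linear equation with the same data. We do not prove that it is optimal
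for $\lambda\ne0$, nor that smoother nonlinear solutions decay faster. The cubic
equation with $d\ge4$ is not treated.
\end{itemize}
\end{remark}

\subsection{Novelty and structure of the work}
The difficulty in Problem~\ref{P1} is that a mode of frequency $\omega$ is damped
only at a rate of order $\omega^{-\beta}$. A decay rate therefore requires a bound
in a stronger norm, and the nonlinearity can move energy to high frequencies.
Let $K_T=1+\sup_{[0,T]}\|y\|_V^2$. We first prove that
$\|y(t)\|^2\le CK_T(1+t)^{-1/\beta}$ on $[0,T]$. We then show that, up to the effect
of the initial history, the memory can increase a corrected Hamiltonian only
through time frequencies at which $\partial_t+iA$ is elliptic. Together these facts
give $K_T\le CK_T^\sigma$, with $\sigma<1$ when $d\le3$. No Strichartz estimate is
used, and $A$ need not commute with $B$.

Several ingredients are borrowed. Iteration over dyadic time intervals is used in
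\cite{CCGS,CJG}. Isolating $\Theta$, cutting the memory at an age proportional to
$t$, and running the resulting recursion more than once all appear in
\cite{Bomisso}. Applying Plancherel's theorem to a truncated solution is the
classical frequency-domain method for Volterra equations \cite{NS}. Lower bounds
from approximate eigenvectors are also standard, and the exponent $2k/\beta$ is
the one that the Borichev--Tomilov theorem \cite{BT} associates with resolvent
growth of order $\beta$. We do not use that theorem, since we need to cover a
nonlinear term and slowly decaying kernels.

Section~\ref{S2} contains the auxiliary estimates and Section~\ref{S3} the proofs of
the three theorems. Local well-posedness and the Hamiltonian identity are proved in
Appendix~\ref{App}.

\section{Auxiliary results}\label{S2}
In this section Assumptions~\ref{A1} and \ref{A2} hold, $d\le3$ or $\lambda=0$, and
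$y$ is a solution on $[0,T]$. Unless otherwise stated, constants depend only on
$\Omega$ and $f$. Since $\mu$ is continuous and not identically zero, we can fix
$a>0$ and $s_0\in(0,1]$ such that $\mu$ has a positive minimum on $[a,a+2s_0]$. Put
\begin{gather*}
W(t)=\frac12\|y(t)\|^2+\frac12\int_0^\infty g\|\xi^t\|_j^2\,ds,\qquad
D(t)=\int_0^\infty\mu\|\xi^t\|_j^2\,ds,\\
\zeta(t)=f(t)\Theta(t)+\int_t^\infty f\Theta\,d\tau,\qquad
M(t)=\sup_{[0,t]}\|Y\|_j^2 .
\end{gather*}
Note that $D\le2c_0W$, and that $D=0$ for $t\le0$. From \eqref{eta}, the triangle
inequality in $\cH$ and $f\le C(1+t)^{-2}$ we get
\begin{equation}\label{EW}
\big|\sqrt{2E_j}-\sqrt\Theta\big|\le\sqrt{2W},\qquad
\zeta(t)\le\frac{C\,\Theta(t)}{1+t}.
\end{equation}

We begin with a monotone functional in which the initial history appears only
through $\zeta$.

\begin{lemma}\label{L1}
There is $\cE\in C^1([0,T])$ such that
\[
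\tfrac12(W+\zeta)\le\cE\le C(W+\zeta),\qquad\cE'\le-\tfrac14D .
\]
In particular, $\|y(t)\|^2+\|F(t)\|_j^2+D(t)\le C\cE(t)$ and $\cE(t)\le CE_j(0)$.
\end{lemma}

\begin{proof}
By \eqref{eq}, $\frac12\frac d{dt}\|y\|^2=-\re(F,y)_j$. Differentiating
\[
\int_0^\infty g\|\xi^t\|_j^2\,ds=\int_{-\infty}^tg(t-\tau)\|Y(t)-Y(\tau)\|_j^2\,d\tau
\]
gives $-D+2\re(f*y,y)_j$. Hence $W'=-\frac12D-\re(h,y)_j$.

Take a real $\psi\in C^1_c((a,a+2s_0))$ with integral one, and let
$p(t)=\int\psi(s)\xi^t(s)\,ds$. Then $p'=y+\int\psi'(s)\xi^t(s)\,ds$, so
$\|p\|_j^2+\|p'-y\|_j^2\le CD$. By \eqref{h} and Young's inequality,
$|(h,p)_j|\le\frac12W+Cf\Theta$ and
\[
\big(W+\re(h,p)_j\big)'=-\tfrac12D+\re(h',p)_j+\re(h,p'-y)_j\le-\tfrac14D+Cf\Theta .
\]
Since $\zeta\ge f\Theta$ and $\zeta'\le-f\Theta$, the function
$\cE=W+\re(h,p)_j+C_*\zeta$ has the stated properties if $C_*$ is large. The bound
on $F$ follows from $F=\int g\xi^t\,ds+h$ and \eqref{h}.
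\end{proof}

Although $\mu$ may vanish on large sets, $D$ controls increments of every length.

\begin{lemma}\label{L2}
Let $Z$ be a continuous function from $(-\infty,T]$ to a Hilbert space, with $Z=0$
on $(-\infty,0]$, and let $D_Z(t)=\int_0^\infty\mu(s)|Z(t)-Z(t-s)|^2ds$. For $s\ge0$
and $t_1<t_2\le T$,
\begin{equation}\label{inc1}
\int_{t_1}^{t_2}|Z(t)-Z(t-s)|^2dt\le C(1+s)^2\int_{t_1-s}^{t_2}D_Z\,dt .
\end{equation}
Moreover, for $0\le t'\le t\le T$,
\begin{equation}\label{inc2}
\|Y(t)-Y(t')\|_j^2\le C(1+t-t')\,\cE(t').
\end{equation}
\end{lemma}

\begin{proof}
For $0\le s\le s_0$ and $\tau\in[a,a+s_0]$, write
\[
Z(t)-Z(t-s)=[Z(t)-Z(t-s-\tau)]-[Z(t-s)-Z(t-s-\tau)].
\]
Both $s+\tau$ and $\tau$ lie in $[a,a+2s_0]$. Averaging the squared norm in $\tau$
gives
\begin{equation}\label{inc0}
|Z(t)-Z(t-s)|^2\le C\big(D_Z(t)+D_Z(t-s)\big),\qquad0\le s\le s_0 .
\end{equation}
A general $s>0$ is divided into $\nu=\lceil s/s_0\rceil$ equal steps. Then
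$|Z(t)-Z(t-s)|^2\le C\nu\sum_{l=0}^\nu D_Z(t-ls/\nu)$, and integration yields
\eqref{inc1}.

If $t-t'\le s_0$, then \eqref{inc2} follows from \eqref{inc0} with $Z=Y$ and from
Lemma~\ref{L1}. Otherwise divide $[t',t]$ into $\nu=\lceil2(t-t')/s_0\rceil$ equal
intervals. Their length lies in $[s_0/3,s_0/2]$. Let $\tau_l$ minimize $D$ on the
$l$-th interval. Consecutive points of the list $t',\tau_1,\dots,\tau_\nu,t$ are at
most $s_0$ apart, and $\sum_lD(\tau_l)\le C\int_{t'}^tD$. Thus \eqref{inc0} gives
\[
\|Y(t)-Y(t')\|_j^2\le C\nu\Big(D(t')+D(t)+\int_{t'}^tD\Big)\le C\nu\,\cE(t').\qedhere
\]
\end{proof}

By \eqref{inc2}, \eqref{EW} and $f\le C(1+t)^{-2}$,
\begin{equation}\label{crude}
M(t)\le C(1+t)E_j(0),\qquad\zeta(t/2)+f(t/4)M(t)\le\frac{CE_j(0)}{1+t}.
\end{equation}

Next we recover the low modes of $y$ from the dissipation. Each mode is averaged
over its own time window.

\begin{lemma}\label{L3}
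For $R\ge1$ and $1\le t_1<t_2\le T$,
\[
\int_{t_1}^{t_2}\|P_Ry\|^2dt\le
C\int_{t_1-1}^{t_2}\Big(R^\beta D+R^{-\beta}\|F\|_j^2+R^{-1}\|N\|_{V'}^2\Big)dt .
\]
\end{lemma}

\begin{proof}
A subscript $m$ denotes the coefficient along $e_m$. With $\Phi=-BF-iN$, we have
$y_m'=-i\omega_my_m+\Phi_m$. For $0<\delta\le1$ and $t\ge1$, integration by parts
gives
\begin{align*}
y_m(t)&=\frac{\xi_m^t(\delta)}\delta+\int_0^\delta\Big(1-\frac s\delta\Big)y_m'(t-s)\,ds\\
&=\frac{\xi_m^t(\delta)}\delta-\frac{i\omega_m}\delta\int_0^\delta\xi_m^t(s)\,ds
+\int_0^\delta\Big(1-\frac s\delta\Big)\Phi_m(t-s)\,ds .
\end{align*}
By Minkowski's inequality and \eqref{inc1} with $Z=Y_m$,
\[
\int_{t_1}^{t_2}|y_m|^2\le C(\delta^{-2}+\omega_m^2)\int_{t_1-1}^{t_2}D_{Y_m}
+C\delta^2\int_{t_1-1}^{t_2}|\Phi_m|^2 .
\]
For $\omega_m\le R$ choose $\delta^{-2}=R^\beta(\omega_m/\omega_1)^{j/2}\ge1$, and
note that $\omega_m^2\le R^\beta\omega_m^{j/2}$. Now sum over these $m$. By
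\eqref{norms},
\[
\sum_m\omega_m^{j/2}D_{Y_m}\le CD,\qquad
\sum_{\omega_m\le R}\omega_m^{-j/2}|\Phi_m|^2\le C\|F\|_j^2+2R^{1-j/2}\|N\|_{V'}^2 .
\]
Since $1-j/2-\beta=-1$, the lemma follows.
\end{proof}

The following lemma turns a bound on the high modes into a decay estimate.

\begin{lemma}\label{L4}
Suppose that there are $\kappa>0$ and $K,C_1\ge0$ such that
\begin{equation}\label{HF}
\|Q_Ry(t)\|^2+R^{-1}\|N(t)\|_{V'}^2\le KR^{-\kappa}+C_1R^{-\beta}\cE(t),
\qquad R\ge1,\ 0\le t\le T.
\end{equation}
Let $\rho$ be a rate, with constant $L$, such that $\cE(0)\le\rho(1)$ and
\begin{equation}\label{source}
Kt^{-\kappa/\beta}+\zeta(t/2)+f(t/4)M(t)\le\rho(t),\qquad4\le t\le T.
\end{equation}
Then $\cE\le C\rho$ on $[0,T]$, where $C$ depends only on $\Omega,f,\kappa,C_1,L$.
\end{lemma}

\begin{proof}
Let $4\le t\le T$ and $R\ge1$. By Lemma~\ref{L1},
\[
t\,\cE(t)\le C\int_{t/2}^t(W+\zeta)\,d\tau,\qquad\int_{t/4}^tD\,d\tau\le4\cE(t/4).
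\]
Since $t/2-1\ge t/4$, Lemma~\ref{L3} and \eqref{HF} give
\[
\int_{t/2}^t\|y\|^2d\tau\le C(R^\beta+tR^{-\beta})\cE(t/4)+CtKR^{-\kappa}.
\]
In the memory part of $W$, we use \eqref{inc1} and Assumption~\ref{A2} for
$s\le t/4$, and $\|\xi^\tau(s)\|_j^2\le4M(t)$ for $s>t/4$. This yields
\[
\int_{t/2}^t\int_0^\infty g\|\xi^\tau\|_j^2\,ds\,d\tau\le C\cE(t/4)+2tf(t/4)M(t).
\]
Altogether, for some $C_2\ge1$,
\[
\cE(t)\le C_2\Big(\frac{R^\beta}t+R^{-\beta}\Big)\cE(t/4)
+C_2\big(KR^{-\kappa}+\zeta(t/2)+f(t/4)M(t)\big).
\]
Let $\varepsilon=(4C_2L)^{-1}$ and $t_0=\varepsilon^{-2}$. For $t_0\le t\le T$ take
$R^\beta=\varepsilon t$. By \eqref{source},
\[
\cE(t)\le\frac1{2L}\cE(t/4)+C\rho(t)\le\Big(\frac\vartheta2+C\Big)\rho(t),
\qquad\vartheta:=\sup_{[0,T]}\frac\cE\rho<\infty .
\]
For $t\le t_0$ we have $\cE(t)/\rho(t)\le\rho(1)/\rho(t_0)\le C$, because $\rho$ is a
rate. Hence $\vartheta\le\vartheta/2+C$.
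\end{proof}

For regular solutions of the linear equation, \eqref{HF} comes from time
derivatives.

\begin{lemma}\label{L5}
Let $\lambda=0$ and $U_0\in D(\cA^k)$, $k\ge1$. Then \eqref{HF} holds for all $t\ge0$
with $\kappa=2k$ and $K=C\|\cA^kU_0\|_{\cH}^2$. Here $C$ and $C_1$ also depend on $k$.
\end{lemma}

\begin{proof}
Put $b_k=\|\cA^kU_0\|_{\cH}$. We have $y\in C^k(\R_+;L^2)$ and $F\in C^k(\R_+;H_j)$,
and contractivity gives $\|y^{(k)}\|+\|F^{(k)}\|_j\le Cb_k$. For $l<k$ the
differentiated equation reads $y^{(l)}=iA^{-1}(y^{(l+1)}+BF^{(l)})$. By
\eqref{norms} and $j/4-1=-\beta/2$,
\[
\|Q_Ry^{(l)}\|\le R^{-1}\|Q_Ry^{(l+1)}\|+CR^{-\beta/2}\|F^{(l)}\|_j .
\]
Iteration gives $\|Q_Ry\|\le CR^{-k}b_k+CR^{-\beta/2}\sum_{l<k}R^{-l}\|F^{(l)}\|_j$.
By Taylor's formula,
\[
\Big\|F\Big(t+\frac\nu R\Big)-\sum_{l<k}\frac{\nu^l}{l!}R^{-l}F^{(l)}(t)\Big\|_j
\le CR^{-k}b_k,\qquad\nu=1,\dots,k .
\]
The matrix $(\nu^l/l!)$ is invertible, and $\|F(\tau)\|_j^2\le C\cE(t)$ for
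$\tau\ge t$. Therefore
\[
\sum_{l<k}R^{-l}\|F^{(l)}(t)\|_j\le C\cE(t)^{1/2}+CR^{-k}b_k,
\]
and \eqref{HF} follows.
\end{proof}

The last lemma is the key to the nonlinear problem. It concerns the corrected
Hamiltonian
\begin{equation}\label{Lam}
\Lambda=\frac12\|y\|_V^2+\frac\lambda4\|y\|_{L^4}^4-\im(y,F)_j ,
\end{equation}
where the quartic term is omitted if $\lambda=0$.

\begin{lemma}\label{L6}
For every $R\ge1$,
\[
\Lambda(T)-\Lambda(0)\le CR\,E_j(0)+CE_j(0)^{1/2}\sup_{[0,T]}\|y\|_V
+CR^{-\beta}\int_0^T\|N\|_{V'}^2\,dt .
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{TA} and $F'=f(0)y-g*y+h'$,
\[
\Lambda'=\im(F',y)_j=-\im(g*y,y)_j+\im(h',y)_j .
\]
By \eqref{h}, the integral of the last term is at most
$CE_j(0)^{1/2}\sup_{[0,T]}\|y\|_V$. For a function $v$ on $[0,T]$ write
$\widehat v(\tau)=\int_0^Te^{-i\tau t}v(t)\,dt$. Plancherel's theorem gives
\[
-\int_0^T\im(g*y,y)_j\,dt=\frac1{2\pi}\int_\R\Sigma(\tau)\|\widehat y(\tau)\|_j^2\,d\tau,
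\]
where, for $\tau\neq0$,
\begin{equation}\label{Sigma}
\Sigma(\tau)=\int_0^\infty g(s)\sin(\tau s)\,ds
=\frac1\tau\int_0^\infty\mu(s)(1-\cos\tau s)\,ds .
\end{equation}
Thus $\Sigma\le0$ for $\tau<0$, and these frequencies can be discarded. For
$\tau>0$ we have $0\le\Sigma(\tau)\le C(1+\tau)^{-1}$.

\smallskip\noindent\textbf{Case 1.} $0<\tau\le R$.
Let $w(t)=\int_0^te^{-s}y(t-s)\,ds=\int_0^\infty e^{-s}\xi^t(s)\,ds$. The convolution
of $\mathbf 1_{[0,T]}y$ with $\mathbf 1_{\R_+}e^{-s}$ equals $w$ on $[0,T]$ and
$e^{T-t}w(T)$ for $t>T$. Hence
\[
\frac1{2\pi}\int_\R\frac{\|\widehat y\|_j^2}{1+\tau^2}\,d\tau
=\int_0^T\|w\|_j^2\,dt+\frac12\|w(T)\|_j^2\le CE_j(0).
\]
We used \eqref{inc1} and $\int_0^TD\le CE_j(0)$ for the integral, and \eqref{inc2} for
$w(T)$. Since $(1+\tau)^{-1}\le2R(1+\tau^2)^{-1}$ on $[0,R]$, it follows that
$\int_0^R\Sigma\|\widehat y\|_j^2\,d\tau\le CRE_j(0)$.

\smallskip\noindent\textbf{Case 2.} $\tau>R$.
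Transforming \eqref{eq}, we find
\[
i(\tau+A)\widehat y=y(0)-e^{-i\tau T}y(T)-B\widehat F-i\widehat N .
\]
Since $\tau>0$, we have $\|A^\theta(\tau+A)^{-1}\|\le\tau^{\theta-1}$ for
$0\le\theta\le1$. We use this with $\theta=\frac j4,\ \frac j2,\ \frac j4+\frac12$,
together with \eqref{norms} and Lemma~\ref{L1}, to get
\[
\|\widehat y\|_j^2\le C\big(\tau^{-\beta}E_j(0)+\tau^{j-2}\|\widehat F\|_j^2
+\tau^{1-\beta}\|\widehat N\|_{V'}^2\big).
\]
Multiply by $\Sigma\le C/\tau$, integrate, and apply Plancherel's theorem:
\[
\int_R^\infty\Sigma\|\widehat y\|_j^2\,d\tau\le CE_j(0)+C\int_0^T\|F\|_j^2\,dt
+CR^{-\beta}\int_0^T\|N\|_{V'}^2\,dt .
\]
Finally, by \eqref{inc1}, \eqref{h} and Assumption~\ref{A2},
\[
\int_0^T\|F\|_j^2\,dt\le C\int_0^\infty(1+s)^2g\,ds\int_0^TD\,dt
+C\int_0^\infty f\Theta\,dt\le CE_j(0).\qedhere
\]
\end{proof}

\section{Proofs of the main results}\label{S3}

\subsection{Proof of Theorem~\ref{T1}}
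Let $y$ be the maximal solution given by Theorem~\ref{TA}, defined on $[0,T_*)$.
Fix $T<T_*$ and put
\[
K_T=1+\sup_{[0,T]}\|y\|_V^2 .
\]
Constants may now depend on the quantities listed in the theorem, but not on $T$.
By Lemma~\ref{L1}, $\|y\|+\|F\|_j\le C$.

If $\lambda\ne0$, then $d\le3$ and $V\subset L^\infty(\Omega)$, so
$L^1(\Omega)\subset V'$. The Gagliardo--Nirenberg inequalities give
\begin{equation}\label{GN}
\|N\|_{V'}^2\le C\|y\|_{L^3}^6\le C\|y\|^{6-\frac d2}\|y\|_V^{\frac d2},\qquad
\|y\|_{L^4}^4\le C\|y\|^{4-\frac d2}\|y\|_V^{\frac d2}.
\end{equation}
As $d/2<2$, we obtain, for either sign of $\lambda$,
\begin{equation}\label{coerc}
\|N\|_{V'}^2\le CK_T,\qquad\Lambda\ge\tfrac14\|y\|_V^2-C\quad\text{on }[0,T],
\qquad\Lambda(0)\le C .
\end{equation}
For $\lambda=0$, \eqref{coerc} holds in every dimension.

\smallskip\noindent\textbf{a) Decay in terms of $K_T$.}
Since $\|Q_Ry\|^2\le K_T/R$, condition \eqref{HF} holds with $\kappa=1$, $K=CK_T$ and
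$C_1=0$. By \eqref{crude}, $\beta\ge1$ and $K_T\ge1$, Lemma~\ref{L4} applies to
$\rho(t)=CK_T(1+t)^{-1/\beta}$, with $L=4$. Hence
\begin{equation}\label{decay}
\cE(t)\le C\min\big\{1,\ K_T(1+t)^{-1/\beta}\big\},\qquad0\le t\le T.
\end{equation}

\smallskip\noindent\textbf{b) A bound for $K_T$.}
Apply Lemma~\ref{L6} on each interval $[0,T']$ with $T'\le T$. By \eqref{coerc},
\begin{equation}\label{KT}
K_T\le C\Big(R+K_T^{1/2}+R^{-\beta}\int_0^T\|N\|_{V'}^2\,dt\Big),\qquad R\ge1 .
\end{equation}
If $\lambda=0$, the choice $R=1$ gives $K_T\le C$. Let $\lambda\neq0$. Since
$3-\frac d4\ge\frac94>\beta$, estimates \eqref{GN} and \eqref{decay} and the change of
variable $t=K_T^\beta t'$ give
\[
\int_0^T\|N\|_{V'}^2\,dt\le CK_T^{\frac d4}\int_0^\infty
\min\{1,K_Tt^{-1/\beta}\}^{3-\frac d4}\,dt\le CK_T^{\beta+\frac d4}.
\]
In \eqref{KT} choose
\[
R=K_T^\sigma,\qquad\sigma=\frac{\beta+d/4}{\beta+1}<1 .
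\]
Then $K_T\le C(K_T^\sigma+K_T^{1/2})$, and again $K_T\le C$.

\smallskip
This bound does not depend on $T$, so $T_*=\infty$ by Theorem~\ref{TA}. Now
\eqref{decay} gives $W(t)\le C(1+t)^{-1/\beta}$ for all $t\geq0$. As
$1/\beta=2/(4-j)$, this proves \eqref{T1a}, and \eqref{T1b} follows from
\eqref{EW}.\qed

\subsection{Proof of Theorem~\ref{T2}}
Put $\alpha=2k/\beta=4k/(4-j)$, so that $\alpha=1$ or $\alpha\ge4/3$. Constants may
depend on $U_0$, $k$ and $\rho$. By Lemmas~\ref{L4} and \ref{L5}, applied on every
interval $[0,T]$, each rate $\tilde\rho$ has the following property:
\begin{equation}\label{impl}
t^{-\alpha}+\zeta(t/2)+f(t/4)M(t)=O(\tilde\rho(t))
\quad\Longrightarrow\quad\cE(t)=O(\tilde\rho(t)).
\end{equation}
By \eqref{EW}, $E_j\le4\cE+\Theta$ and $\zeta(t/2)\le C\Theta(t/2)=O(\rho(t))$. It is
therefore enough to prove that
\begin{equation}\label{goal}
f(t/4)M(t)=O(\rho(t)).
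\end{equation}

\smallskip\noindent\textbf{a)} Suppose that $tf(t)=O(\rho(t))$. Then \eqref{goal}
follows from $M(t)\le C(1+t)$ and $\rho(t/4)\le L\rho(t)$. This case always occurs
when $\alpha=1$, because $f(t)=O(t^{-2})$.

\smallskip\noindent\textbf{b)} Suppose that $\alpha\ge4/3$ and
$\Theta(t)=O(t^{-\delta})$. We may take $\delta\le1/3$. Applying \eqref{inc2} on
dyadic intervals, we get
\begin{equation}\label{dyadic}
M(t)^{1/2}\le C+C\sum_{l\ge0,\ 2^l\le t}\big(2^l\cE(2^l)\big)^{1/2}.
\end{equation}
First, \eqref{crude} and \eqref{impl} give $\cE(t)=O(t^{-1})$. Hence
$M(t)=O(\log^2t)$ by \eqref{dyadic}. Next, $\zeta(t)=O(t^{-1-\delta})$ by \eqref{EW},
and $f(t/4)M(t)=O(t^{-2}\log^2t)$. So \eqref{impl} gives $\cE(t)=O(t^{-1-\delta})$.
The sum in \eqref{dyadic} is now bounded, so $M$ is bounded, and \eqref{goal} follows
from $f=O(\rho)$.

Estimate \eqref{T2a} is the case $\rho(t)=(1+t)^{-\min\{\gamma,\alpha\}}$.\qed

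\begin{remark}\label{contains}
We check that Theorem~\ref{T2} implies \eqref{old} whenever $4k/(4-j)\ge n$. This is
clear under \eqref{expo}, so assume \eqref{convex}. For $c\ge1$ we have
$G_0(cs)\ge cG_0(s)$, and by induction $G_n(cs)\le c^nG_n(s)$. Thus
$\rho(t)=G_n(1/(1+t))$ is a rate, and $\rho(t)\ge G_n(1)(1+t)^{-n}$. Let
\[
\Psi(t)=\int_0^\infty g(t+s)\big(1+s^2+\|\eta^0(s)\|_j^2\big)ds,\qquad
m_0=\sup\frac g\phi .
\]
Let $\varepsilon>0$. Where $\phi\le\varepsilon$ we have $g\le\varepsilon g/\phi$.
Elsewhere $g\le m_0\mu\,\phi/G(\phi)\le m_0\mu\,\varepsilon/G(\varepsilon)$. By
\eqref{convex}, there is $m_1>0$ such that
\[
\Psi\le m_1\varepsilon-m_0\frac{\varepsilon}{G(\varepsilon)}\Psi' .
\]
Take $\varepsilon=\Psi/(2m_1)$ and use $G(2x)\ge G_0(x)$. This gives
$G_0(\Psi/(4m_1))\le-(m_0/m_1)\Psi'$. Integrating over $[t/2,t]$, we get
$\Psi(t)\le CG_1(\Psi(t/2)/t)$, and by induction $\Psi(t)\le CG_n(1/t)$. Since
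$f+\Theta\le\Psi$ and $t^2f(t)\le4\Psi(t/2)$, Theorem~\ref{T2} applies to $\rho$ and
yields \eqref{old}. The conditions imposed in \cite{CJG} on the derivatives of
$y_0$ are not needed.
\end{remark}

\subsection{Proof of Theorem~\ref{T3}}
Fix $\chi\in C_c^\infty((0,1))$ with $\chi\ge0$ and $\int\chi=1$.

\smallskip\noindent\textbf{i.} For $\omega>0$ write
\[
\int_0^\infty g(s)\frac{e^{i\omega s}-1}{i\omega}\,ds=r(\omega)+ib(\omega),
\]
with $r$ and $b$ real and continuous. Then $0\le b\le C\omega^{-1}$, and
$0\le r=\Sigma(\omega)/\omega\le C\omega^{-2}$ by \eqref{Sigma}. For $\theta\ge0$, let
$\nu_m(\theta)$ be the $m$-th eigenvalue in $L^2(\Omega)$ of the form
$\|u\|_V^2+\theta\|u\|_j^2$ on $V$. By the min-max principle, $\nu_m$ is continuous and
$\omega_m\le\nu_m(\theta)\le(1+C\theta)\omega_m$. So, for each large $m$, the equation
$\omega=\nu_m(b(\omega))$ has a root $\omega\in[\omega_m,2\omega_m]$. Choose $u\in V$
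with
\[
Au+b(\omega)Bu=\omega u,\qquad\|u\|=1 .
\]
Then $\|u\|_V^2\le\omega$. Moreover $Bu\in L^2(\Omega)$ and $\|Bu\|\le C\omega^{j/2}$.
This is immediate for $j=0,1$, and for $j=2$ it follows from
$(1+b)Bu=\omega u+\Delta u$.

Let $U=\big(u,\frac{e^{i\omega s}-1}{i\omega}u\big)\in D(\cA)$. Uniformly in $m$, $U$
is bounded in $\cH$ and its second component is bounded in $L^\infty(\R_+;H_j)$.
Also $\|U\|_{X_{1/2}}\le C\omega^{1/2}$. A computation gives
$(\cA+i\omega)U=(-r(\omega)Bu,0)$, whence
\begin{equation}\label{quasi}
\|S(t)U-e^{-i\omega t}U\|_{\cH}\le Ct\omega^{-\beta}.
\end{equation}
For integer $k$ we replace $U$ by
$U^*=\int_0^1\chi(\tau)e^{i\omega\tau}S(\tau)U\,d\tau$. Integration by parts shows that
$U^*\in D(\cA^l)$ and $\|\cA^lU^*\|_{\cH}\le C_l\omega^l$ for every $l$. By
\eqref{eta} and \eqref{crude}, the second components of $S(\tau)U$, $0\le\tau\le1$,
are uniformly bounded in $L^\infty(\R_+;H_j)$. Hence $\|U^*\|_{X_k}\le C\omega^k$. By
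\eqref{quasi},
\[
\|S(t)U^*-e^{-i\omega t}U\|_{\cH}\le C(1+t)\omega^{-\beta}.
\]

Take $t_m=c\,\omega^\beta$ with a small fixed $c>0$. For large $m$, the first
components of $S(t_m)U$ and $S(t_m)U^*$ have norm at least $1/2$. The bounded linear
map $X_k\ni U_0\mapsto y(t_m)\in L^2(\Omega)$ therefore has norm at least
$c't_m^{-k/\beta}$, with $c'>0$. After multiplication by
$\varphi(t_m)^{1/2}t_m^{k/\beta}$ these norms tend to infinity. The uniform
boundedness principle provides the required datum.

\smallskip\noindent\textbf{ii.} Take $0\ne u\in C_c^\infty(\Omega)$ and
$U=(u,su)\in D(\cA)$. Let $\tilde y$ be the corresponding solution, extended by $u$
to negative times. The datum $U_0=\int_0^1\chi(\tau)S(\tau)U\,d\tau$ belongs to every
$D(\cA^k)$, and its past is $y_0(s)=\int_0^1\chi(\tau)\tilde y(\tau-s)\,d\tau$. This
function is bounded in $H_j$ and equals $u$ for $s\ge1$. Thus
$\|\eta^0(s)\|_j\ge cs$ for large $s$, and $\Theta(t)\ge ct^{3-q}$ for large $t$. By
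\eqref{eta} and \eqref{crude},
\[
2E_j(t)\ge\int_0^\infty g(t+s)\|\eta^0(s)+Y(t)\|_j^2\,ds
\ge\tfrac12\Theta(t)-f(t)M(t)\ge\tfrac c2t^{3-q}-Ct^{2-q}
\]
for large $t$, which proves the claim.\qed

\appendix
\section{Well-posedness \textit{via} a change of unknown}\label{App}
The term $BF$ need not take values in $V$. We remove it by a change of unknown,
which also justifies the identity used in Lemma~\ref{L6}.

\begin{theorem}\label{TA}
Let Assumption~\ref{A1} hold, and suppose that $d\le3$ or $\lambda=0$. For each
$U_0\in V\times L_j$, problem \eqref{eq} has a unique maximal solution, defined on an
interval $[0,T_*)$. If $\|y\|_V$ is bounded on $[0,T_*)$, then $T_*=\infty$. The
function \eqref{Lam} is $C^1$, and $\Lambda'=\im(F',y)_j$.
\end{theorem}

\begin{proof}
The operator $J=A^{-1}B$ is bounded from $H_j$ to $V$, and $(Ju,v)_V=(u,v)_j$. If
$y\in C([0,T];V)$, then $F=f*y+h\in C^1([0,T];H_j)$ and $F'=f(0)y-g*y+h'$. In terms of
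$z=y-iJF$, equation \eqref{eq} becomes
\begin{equation}\label{z}
z'+iAz=-i(N+JF').
\end{equation}
For $d\le3$, $V$ is an algebra that is stable under conjugation, so $y\mapsto N$ is
Lipschitz on bounded subsets of $V$. Since $e^{-itA}$ is a unitary group on $V$,
problem \eqref{eq} is equivalent to the following equation in $C([0,T];V)$:
\[
y(t)=iJF(t)+e^{-itA}\big(u_0-iJh(0)\big)-i\int_0^te^{-i(t-s)A}(N+JF')(s)\,ds .
\]
For $T\le1$, the terms that do not involve $y$ are bounded by $C\|U_0\|_{V\times L_j}$,
by \eqref{h}. The remaining terms vanish at $y=0$ and have Lipschitz constant $O(T)$
on each ball. The contraction principle gives a solution for a time that depends
only on a bound for $\|U_0\|_{V\times L_j}$, and Gronwall's lemma gives uniqueness.
By \eqref{eta}, the problem can be restarted from $(y(t),\eta^t)$, and
$\|\eta^t\|_{L_j}\le\|\eta^0\|_{L_j}+Ct\sup_{[0,t]}\|y\|_V$. This proves the
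continuation criterion.

By \eqref{z}, $e^{itA}z$ is $C^1$ with values in $V$, and
\[
\frac12\frac d{dt}\|z\|_V^2=\im(N,z)_V+\im(JF',z)_V .
\]
With $y_\theta=\theta y(t')+(1-\theta)y(t)$ we have
\[
\frac\lambda4\big(\|y(t')\|_{L^4}^4-\|y(t)\|_{L^4}^4\big)
=\re\Big\langle y(t')-y(t),\int_0^1\lambda|y_\theta|^2y_\theta\,d\theta\Big\rangle .
\]
As $t'\to t$, the integral converges to $N(t)$ in $V$. Since $y'=-iAz-iN$ in $V'$, it
follows that $\frac\lambda4\frac d{dt}\|y\|_{L^4}^4=\re\langle y',N\rangle=\im(z,N)_V$.
The two terms containing $N$ cancel, and therefore
\[
\frac d{dt}\Big(\frac12\|z\|_V^2+\frac\lambda4\|y\|_{L^4}^4\Big)
=\im(JF',z)_V=\im(F',y)_j+\frac12\frac d{dt}\|JF\|_V^2 .
\]
It remains to observe that $\|z\|_V^2-\|JF\|_V^2=\|y\|_V^2-2\im(y,F)_j$.
\end{proof}

\end{document}
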